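# CONNECTED SETS OF SOLUTIONS TO MIXED PARETO QUASI-OPTIMIZATION PROBLEMS AND THEIR DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed Pareto quasi-optimization problems on compact convex sets, with ordering cones that admit strictly positive functionals. Under semicontinuity assumptions and diagonal quasiconvexity of the scalarized objectives, we prove that one connected set of solutions contains a solution of every strictly positive scalarization. Codimensions of the cones of supporting weights give lower bounds for its dimension, for its local dimension, and for the dimension of the subsets that can disconnect it. No monotonicity, smoothness or genericity is assumed. For finite-dimensional objective spaces and uniquely solvable scalarizations, we obtain an exact formula for the dimension. We also determine the coupling mappings for which an existence theorem of Anh is valid. Our theorem contains that result in all these cases.

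**Key Words.** *Mixed Pareto quasi-optimization problems, diagonal quasiconvexity, scalarization, connected sets of solutions, covering dimension.*

## 1 Introduction

Let $X,Z,Y_1,Y_2$ be real Hausdorff locally convex spaces, let $D\subset X$, $K\subset Z$, and let $C_i\subset Y_i$ be closed convex pointed cones. Put $\Omega=D\times K$. The data are multivalued mappings
$$S:\Omega\to2^D,\quad T:\Omega\to2^K,\quad P:D\to2^D,\quad Q:D\times D\to2^K$$
and objectives $F_1:K\times K\times D\to Y_1$, $F_2:K\times D\times D\to Y_2$. For $p=(x,y)\in\Omega$ write
$$\Delta_1(p,v)=F_1(y,v,x)-F_1(y,y,x),\qquad \Delta_2(u,x,t)=F_2(u,x,t)-F_2(u,x,x),$$
$$G_1(p)=\{\Delta_1(p,v):v\in T(p)\},\qquad G_2(p)=\{\Delta_2(u,x,t):t\in P(x),\ u\in Q(x,t)\}.$$
Let $A=\{p\in\Omega: x\in S(p),\ y\in T(p)\}$.

**Mixed Pareto quasi-optimization problem.** Find $p\in A$ such that
$$G_i(p)\cap(-C_i)\subset\{0\},\qquad i=1,2.$$

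This is the problem of Anh [1], with both Pareto conditions required, as in the formulation by efficient points given there. A solution is *ideal* if $G_i(p)\subset C_i$ for $i=1,2$.

Theorem 3.1 of [1] asserts the existence of one solution. Existence theorems for related mixed problems are given in [2], [20]. Results on the shape of Pareto solution sets usually need more: monotonicity for connectedness [10], or smoothness and rank conditions for a manifold structure [9], [11].

Our purpose is to obtain connectedness and dimension from the hypotheses of an existence theorem alone. Under conditions (i)–(v) of Section 3, we construct a connected set $\Gamma$ of solutions that solves every strictly positive scalarization. Suppose, for instance, that the $Y_i$ are finite-dimensional and that the weights supporting each solution span a subspace of codimension at least $r$. Then every nonempty open part of $\Gamma$ has dimension at least $r$, and no set of dimension at most $r-2$ disconnects $\Gamma$. For the bound $\dim\Gamma\ge r$, it is enough to check the codimension at the solutions of a single scalarized problem.

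The convexity assumption on $F_2$ in [1] has to be corrected. Proposition 3.5 shows that the theorem of [1] holds for all data with a given $Q$ exactly when, off the diagonal, $Q(x,t)$ is a singleton independent of $t$. In that case its hypotheses imply ours.

The closest earlier results concern parametrized fixed points. Connected sets of them over a compact parameter space are obtained in [4], [19], and dimension bounds in [8], [12]. Those bounds are for pairs (parameter, solution). Here the parameter is a weight, which must be projected away, and the dimension can then drop to zero. The dimension theorems of [16], [17] concern fixed points of multivalued mappings under convexity and lower semicontinuity conditions that Pareto reply mappings need not satisfy.

We borrow the use of a minimal essential set from [12], [13], and the gluing of local replies from [3]. The main new tool is Lemma 2.2. It is related to the selection theorems of [15], [17] and, in the extreme case $d=\dim L-1$, to the Borsuk–Ulam type theorem of [18].

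## 2 Preliminaries

Let $C_i'$ be the dual cone of $C_i$, and let $C_i'^+$ be the set of continuous linear functionals that are positive on $C_i\setminus\{0\}$. Put
$$\Lambda=C_1'\times C_2',\qquad \Lambda^+=C_1'^+\times C_2'^+.$$
As in [1], we always assume $\Lambda^+\neq\emptyset$. Note that $\Lambda^++\Lambda\subset\Lambda^+$. Finite-dimensional sets of functionals carry the Euclidean topology. A multivalued mapping $\Phi$ has *open lower sections* if each set $\Phi^{-1}(a)=\{b:a\in\Phi(b)\}$ is open.

**Definition 2.1**

1) The cone of *supporting weights* at $p\in A$ is
$$N(p)=\{\xi\in\Lambda:\ \xi_i\ge0\text{ on }G_i(p),\ i=1,2\}.$$
For $p\notin A$ put $N(p)=\emptyset$. For $w\in\Lambda^+$ put $\operatorname{Sol}(w)=\{p:w\in N(p)\}$. The points of these sets are solutions of the problem, and we call them *proper solutions*.

2) A finite-dimensional subspace $L\subset Y_1'\times Y_2'$ is *admissible at* $w\in\Lambda^+$ if $w+\eta\in\Lambda^+$ for all small $\eta\in L$. For $w\in N(p)$ define, with codimensions taken in $L$,
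$$\rho_L(p)=\operatorname{codim}\big(L\cap(N(p)-N(p))\big),$$
$$\tau_L(p,w)=\operatorname{codim}\{\eta\in L:\ w\pm\varepsilon\eta\in N(p)\text{ for some }\varepsilon>0\}.$$
Both sets are linear subspaces, and $\tau_L(p,w)\ge\rho_L(p)$.

3) For $\Theta\subset\Omega$, $\dim\Theta$ is the supremum of the covering dimensions of the compact subsets of $\Theta$, with $\dim\emptyset=-1$.

The span of finitely many elements of $\Lambda$ is admissible at some weight. If the $Y_i$ are finite-dimensional, then $\Lambda^+=\operatorname{int}\Lambda$, so $L=Y_1'\times Y_2'$ is admissible at every $w\in\Lambda^+$. For this $L$ we omit the subscript. Thus $\rho(p)$ is the codimension of $N(p)$, and $\tau(p,w)$ is the codimension of its smallest face containing $w$.

We use three facts about compact Hausdorff spaces $B$ (see [6]):

- $\dim(B\times[0,1])\le\dim B+1$;
- $\dim B\le d$ if $B$ is a countable union of closed sets of dimension at most $d$;
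- $\dim B\le0$ if $B$ is totally disconnected.

We also use the Fan–Glicksberg theorem [7]: a multivalued self-mapping of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.

**Lemma 2.2** *Let $B$ be a compact Hausdorff space with $\dim B\le d$, where $d\ge0$, and let $\mathbb B$ be the closed unit ball of a Euclidean space $L$. Let $E:B\to2^{\mathbb B}$ have closed graph and convex, possibly empty, values. Suppose that each set $E(b)\cap(-E(b))$ lies in a linear subspace of codimension at least $d+1$. Then there is a continuous $e:B\to\mathbb B$ with $e(b)\notin E(b)$ for all $b$.*

**Proof.** Put
$$\Phi(b)=\{a\in L:\ \eta\cdot a<1\text{ for all }\eta\in E(b)\}.$$
The values of $\Phi$ are convex. Its lower sections are open because the graph of $E$ is compact. We shall find a continuous selection $a$ of $\Phi$ with $|a(b)|>1$. Then $e=a/|a|$ satisfies $e(b)\cdot a(b)>1$, so $e(b)\notin E(b)$.

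Fix $b$ and a $(d+1)$-dimensional subspace $H$ orthogonal to $E(b)\cap(-E(b))$. We claim that *every nonempty finite set $J\subset H$ has a translate in $\Phi(b)$.* We may assume $E(b)\ne\emptyset$. Consider the compact convex set
$$R=\operatorname{co}\{(\eta,\eta\cdot f):\eta\in E(b),\ f\in J\}.$$
Suppose $(0,s)=\sum_k\lambda_k(\eta_k,\eta_k\cdot f_k)$ is a convex combination with all $\lambda_k>0$. Then $0\in E(b)$, and so $\pm\lambda_k\eta_k\in E(b)$. Hence $\eta_k\perp H$ and $s=0$.

Thus $R$ misses the ray $\{0\}\times[1,\infty)$. Strict separation gives $c\in L$ and $\beta\ge0$ with
$$\eta\cdot c+\beta\,\eta\cdot f<\beta\qquad(\eta\in E(b),\ f\in J).$$
By compactness we may increase $\beta$ slightly, so assume $\beta>0$. Then $c/\beta+J\subset\Phi(b)$, proving the claim.

Call a finite set *$r$-wide* if, for any family of at most $(d+1)!$ affine subspaces of $L$ of dimension at most $d$, it has a point at distance greater than $r$ from all of them. This property is invariant under translation.

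Take $(d+1)(d+1)!+1$ points of $H$, any $d+2$ of which are affinely independent. After a large dilation, at most $d+1$ of them are within distance $r$ of any one affine hyperplane of $H$. Orthogonal projection onto $H$ shows that the dilated set is $r$-wide. By the claim, each $\Phi(b)$ contains an $r$-wide set, for every $r>0$.

For $k=d,d-1,\dots,0$, in this order, put
$$r_k=(d+1)(1+R_{k+1}+\dots+R_d),$$
where the sum of the $R$'s is empty for $k=d$. Since $\Phi$ has open lower sections, there is a finite open cover $\mathcal U_k$ of $B$ and, for each $U\in\mathcal U_k$, an $r_k$-wide set $J_{k,U}\subset\bigcap_{b\in U}\Phi(b)$. Let $R_k$ be the largest norm of a point in these sets.

Choose a finite open cover $(U_j)$ that refines every $\mathcal U_k$ and covers each point at most $d+1$ times. The simplices of its nerve are the nonempty index sets $\sigma$ with $U_\sigma=\bigcap_{j\in\sigma}U_j\ne\emptyset$.

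We now choose points $a_\sigma$, by increasing size of $\sigma$. If $|\sigma|=k+1$, take $U\in\mathcal U_k$ containing $U_\sigma$. There are $(k+1)!$ chains $\sigma_0\subset\dots\subset\sigma_k=\sigma$ with $|\sigma_i|=i+1$. Choose $a_\sigma\in J_{k,U}$ so that, for all these chains,
$$\operatorname{dist}\big(a_\sigma,\operatorname{span}\{a_{\sigma_0},\dots,a_{\sigma_{k-1}}\}\big)>r_k.\tag{2.1}$$
For $k=0$ the span is $\{0\}$.

Map $B$ into the nerve by a subordinate partition of unity. Compose with the map that sends the barycenter of $\sigma$ to $a_\sigma$ and is affine on each simplex of the barycentric subdivision. This gives a continuous $a:B\to L$.

Each $a(b)$ is a convex combination $\sum_{i=0}^k\lambda_ia_{\sigma_i}$ along a chain as above, with $b\in U_{\sigma_k}$. Hence $a(b)\in\Phi(b)$. If $|a(b)|\le1$, then for each $i$
$$\Big|\sum_{l\le i}\lambda_la_{\sigma_l}\Big|\le1+R_{i+1}+\dots+R_d=\frac{r_i}{d+1}.$$
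By (2.1), every $\lambda_i$ is less than $1/(d+1)$. This is impossible because $k\le d$. □

The next lemma is a form of Cellina's approximation theorem [5].

**Lemma 2.3** *Let $B$ be compact Hausdorff and $\Pi$ a polytope. Let $E:B\to2^\Pi$ have closed graph and nonempty convex values. Every open set $O\subset B\times\Pi$ containing the graph of $E$ contains the graph of a continuous map $B\to\Pi$.*

**Proof.** Each $q\in B$ has an open neighborhood $U_q$ for which there is a convex set $H_q$ with $E(U_q)\subset H_q$ and $U_q\times H_q\subset O$. Take a finite cover $(V_l)$ by nonempty open sets such that the star of each point lies in some $U_q$. Choose $w_l\in E(V_l)$ and a subordinate partition of unity $(\alpha_l)$. If the star of $b$ lies in $U_q$, then $(b,\sum_l\alpha_l(b)w_l)\in U_q\times H_q$. □

## 3 Existence of solutions

**Theorem 3.1** *Suppose that:*

*(i) $D$ and $K$ are nonempty, compact and convex;*

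*(ii) $S$ has nonempty convex values and open lower sections, $T$ is upper and lower semicontinuous with nonempty closed convex values, and $A$ is closed;*

*(iii) $P$ has open lower sections, $P(x)\subset S(x,y)$ for $(x,y)\in A$, and each $Q(\cdot,t)$ is lower semicontinuous;*

*(iv) for all $\xi\in\Lambda^+$ and $t\in D$, the functions $\langle\xi_1,\Delta_1\rangle$ on $\Omega\times K$ and $\langle\xi_2,\Delta_2(\cdot,\cdot,t)\rangle$ on $K\times D$ are upper semicontinuous;*

*(v) for all $\xi\in\Lambda^+$, all $p=(x,y)\in\Omega$, and all finite families $v_j\in T(p)$, $t_j\in P(x)$, $u_j\in Q(x,t_j)$,*
$$y\in\operatorname{co}\{v_j\}\ \Longrightarrow\ \max_j\langle\xi_1,\Delta_1(p,v_j)\rangle\ge0,$$
$$x\in\operatorname{co}\{t_j\}\ \Longrightarrow\ \max_j\langle\xi_2,\Delta_2(u_j,x,t_j)\rangle\ge0.$$

*Then there is a set $\Gamma$ of proper solutions with the following properties.*

*(a) $\Gamma$ is connected and meets $\operatorname{Sol}(w)$ for every $w\in\Lambda^+$. If $\Gamma$ is a single point, that point is an ideal solution.*

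*(b) Let $L$ be admissible at $w$, and let $W\subset\Lambda^+$ be any neighborhood of $w$ in $w+L$. Then*
$$\dim\Big(\Gamma\cap\bigcup_{\xi\in W}\operatorname{Sol}(\xi)\Big)\ \ge\ \min\{\tau_L(p,w):p\in\Gamma\cap\operatorname{Sol}(w)\}.$$

*(c) Let $L$ be admissible at some weight, let $r\ge1$ be an integer, and let $\Theta\subset\Gamma$ satisfy $\rho_L\ge r$ on $\Theta$. If $\dim\Theta\le r-1$, then $\Gamma\setminus\Theta$ is dense in $\Gamma$. If $\dim\Theta\le r-2$, then $\Gamma\setminus\Theta$ is also connected.*

*(d) If $Y_1,Y_2$ are finite-dimensional and $\Gamma\cap\operatorname{Sol}(w)$ is totally disconnected for every $w\in\Lambda^+$, then $\dim\Gamma\le\max_{p\in\Gamma}\rho(p)$.*

**Proof.** *Step 1: a closedness property.* Let $\Pi\subset\Lambda^+$ be a polytope. A combination of real upper semicontinuous functions with continuous nonnegative coefficients is upper semicontinuous. Since $\Pi$ is a continuous affine image of a compact simplex, (iv) shows that
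$$\langle\xi_1,\Delta_1(p,v)\rangle\quad\text{and, for fixed }t,\quad\langle\xi_2,\Delta_2(u,x,t)\rangle$$
are jointly upper semicontinuous as $\xi$ also varies in $\Pi$.

Now $T$ and $Q(\cdot,t)$ are lower semicontinuous and $P^{-1}(t)$ is open. So the pairs $(p,\xi)\in\Omega\times\Pi$ for which $\xi_i$ takes a negative value on $G_i(p)$ form an open set. As $A$ is closed,
$$\{(p,\xi)\in\Omega\times\Pi:\xi\in N(p)\}\ \text{ is compact.}\tag{3.1}$$

*Step 2: weights that depend on the point.* Call $g=(g_1,g_2)$ a *rule* if it is a continuous map from $\Omega$ into some polytope contained in $\Lambda^+$. The set $\operatorname{Sol}(g)=\{p:g(p)\in N(p)\}$ is compact by (3.1). We show that it is nonempty.

Suppose it is empty. To each $p_0=(x_0,y_0)$ we attach an open neighborhood $U$ and a mapping $\Psi:U\to2^\Omega$ with closed graph and nonempty convex values. At least one of three cases applies.

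*Type 0: $p_0\notin A$.* Choose $s\in S(p_0)$. Put $U=S^{-1}(s)\setminus A$ and $\Psi(p)=\{s\}\times T(p)$.

*Type 1: $p_0\in A$ and $\langle g_1(p_0),\Delta_1(p_0,v_0)\rangle<0$ for some $v_0\in T(p_0)$.* Choose $U$ and a closed convex neighborhood $V$ of $v_0$ such that, for $p\in U$, the set $T(p)\cap V$ is nonempty and $\langle g_1(p),\Delta_1(p,\cdot)\rangle<0$ on it. Put $\Psi(p)=\{x\}\times(T(p)\cap V)$.

*Type 2: $p_0\in A$ and $\langle g_2(p_0),\Delta_2(u_0,x_0,t)\rangle<0$ for some $t\in P(x_0)$, $u_0\in Q(x_0,t)$.* By (iii), $t\in S(p_0)$. Choose $U$ such that, for $p\in U$, we have $t\in S(p)\cap P(x)$ and $\langle g_2(p),\Delta_2(u,x,t)\rangle<0$ for some $u\in Q(x,t)$. Put $\Psi(p)=\{(t,y)\}$.

Take a finite subcover $(U_j)$ and a partition of unity $(\alpha_j)$ with closed supports in the $U_j$. The mapping $\sum_j\alpha_j\Psi_j$ has closed graph and nonempty convex values in $\Omega$. So it has a fixed point
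$$p=(x,y)=\sum_j\alpha_j(p)(x_j,y_j),\qquad(x_j,y_j)\in\Psi_j(p),$$
where we keep only the indices with $\alpha_j(p)>0$. Terms of type 1 cancel from the first coordinate, and terms of type 2 from the second.

If type 0 occurs, then $x$ is a convex combination of points of $S(p)$, and $y$ of points of $T(p)$. Thus $p\in A$, although sets of type 0 miss $A$. Otherwise, if type 1 occurs, then $y$ lies in the convex hull of the $y_j$ of type 1, contrary to (v). If only type 2 occurs, then $x\in\operatorname{co}\{x_j\}$, again contrary to (v).

*Step 3: the set $\Gamma$.* Consider the closed subsets of $\Omega$ that meet $\operatorname{Sol}(g)$ for every rule $g$. By Step 2, $\Omega$ is one of them. By compactness, so is the intersection of any chain of them. Zorn's lemma gives a minimal such set $M$. Put
$$\Gamma=\{p\in M:N(p)\cap\Lambda^+\ne\emptyset\}.$$
Then $\Gamma$ meets every $\operatorname{Sol}(g)$, and so $\overline\Gamma=M$. Constant rules show that $\Gamma$ meets every $\operatorname{Sol}(w)$.

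If $\Gamma=\{p\}$, then $\xi+\varepsilon w\in N(p)$ for all $\xi\in\Lambda$, $w\in\Lambda^+$ and $\varepsilon>0$. Hence $N(p)=\Lambda$, and $G_i(p)\subset C_i$ by the bipolar theorem. This proves (a), except for connectedness, which is proved in Step 6.

*Step 4: proof of (b).* Choose a Euclidean norm on $L$ whose unit ball $\mathbb B$ is so small that $w+\mathbb B$ lies in a polytope contained in $W$. Put
$$E(p)=\{\eta\in\mathbb B:w+\eta\in N(p)\},\qquad B=\{p\in M:E(p)\ne\emptyset\}.$$
By (3.1), $B$ is compact. It is a nonempty subset of the set on the left in (b). Let $m$ be the minimum on the right, and suppose $\dim B\le m-1$.

If $p\in B$ and $E(p)\cap(-E(p))\neq\emptyset$, then $p\in\Gamma\cap\operatorname{Sol}(w)$, and this intersection lies in a subspace of codimension $\tau_L(p,w)\ge m$. Also $\dim L\ge m$. So Lemma 2.2 gives a continuous $e:B\to\mathbb B$ with $e(p)\notin E(p)$.

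Extend $e$ to a continuous map $\Omega\to\mathbb B$ by Tietze's theorem and radial retraction. The rule $w+e$ has no solution in $M$, a contradiction.

*Step 5: density in (c).* Fix $w$ and a Euclidean ball $\mathbb B\subset L$ such that $w+\mathbb B$ lies in a polytope in $\Lambda^+$. We record two facts.

(I) *If $M'$ is a closed proper subset of $M$, there is a rule $g$ such that, for all small $\delta>0$,*
$$g(p)+\delta(w+\eta)\notin N(p)\qquad(p\in M',\ \eta\in\mathbb B).$$
Indeed, minimality gives a rule with no solution in $M'$, and (3.1) permits the perturbation.

(II) *Let $B$ be compact Hausdorff with $\dim B\le r-1$, and let $\delta>0$. Let $\pi:B\to\Theta$ be continuous, and let $h$ be a continuous map from $B$ into a polytope in $\Lambda^+$. Then there is a continuous $e:B\to\mathbb B$ with*
$$h(b)+\delta(w+e(b))\notin N(\pi(b))\qquad(b\in B).$$
To see this, put $E(b)=\{\eta\in\mathbb B:h(b)+\delta(w+\eta)\in N(\pi(b))\}$. If $\pm\eta\in E(b)$, then $2\delta\eta\in N(\pi(b))-N(\pi(b))$. Since $\rho_L\ge r$ on $\Theta$, Lemma 2.2 applies.

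Now let $\dim\Theta\le r-1$, and suppose that $M'=\overline{\Gamma\setminus\Theta}$ differs from $M$. Take $g,\delta$ from (I). The compact set
$$B=\{p\in M:g(p)+\delta(w+\eta)\in N(p)\text{ for some }\eta\in\mathbb B\}$$
lies in $\Gamma\setminus M'\subset\Theta$. Apply (II) with $h=g|_B$ and $\pi$ the inclusion, and extend $e$ to $\Omega$. The rule $g+\delta(w+e)$ has no solution in $M$, a contradiction.

*Step 6: connectedness.* Let $\dim\Theta\le r-2$. The case $\Theta=\emptyset$, $L=\{0\}$, $r=1$ gives the remaining assertion of (a).

Suppose that $\Gamma\setminus\Theta$ is the disjoint union of nonempty relatively closed sets $\Gamma_0,\Gamma_1$, and put $M_k=\overline{\Gamma_k}$. Each $M_k$ is a proper subset of $M$. Moreover $M_0\cup M_1=M$ by Step 5, and $M_0\cap M_1\cap\Gamma\subset\Theta$.

Apply (I) to $M_0$ and $M_1$ to get rules $g_0,g_1$ and a common $\delta$. Put $h(p,s)=(1-s)g_0(p)+sg_1(p)$ for $s\in[0,1]$. The set
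$$B=\{p\in M_0\cap M_1:\ h(p,s)+\delta(w+\eta)\in N(p)\text{ for some }s\in[0,1],\ \eta\in\mathbb B\}$$
is a compact subset of $\Theta$. Hence $\dim(B\times[0,1])\le r-1$.

Apply (II) on $B\times[0,1]$ with $\pi(p,s)=p$, and extend the resulting map to $e:\Omega\times[0,1]\to\mathbb B$. If $B$ is empty, take $e=0$. Put $H=h+\delta(w+e)$. Then
$$H(p,s)\notin N(p)\quad(p\in M_0\cap M_1,\ s\in[0,1]),\qquad H(p,k)\notin N(p)\quad(p\in M_k).\tag{3.2}$$
By the first relation, the compact sets
$$B_k=\{p\in M_k:H(p,s)\in N(p)\text{ for some }s\},\qquad k=0,1,$$
are disjoint. Choose a continuous $\theta:\Omega\to[0,1]$ with $\theta=k$ on $B_k$.

The rule $p\mapsto H(p,\theta(p))$ has a solution $p$ in some $M_k$. Then $p\in B_k$, so $\theta(p)=k$. This contradicts the second relation in (3.2).

*Step 7: proof of (d).* Let $n=\dim(Y_1\times Y_2)$ and $r=\max_\Gamma\rho$, and fix coordinates on $Y_1'\times Y_2'$. For $p\in\Gamma$, the convex set $N(p)\cap\Lambda^+$ has dimension at least $n-r$. So it contains a point with $n-r$ rational coordinates. This point lies in an $r$-dimensional closed box $\Pi\subset\Lambda^+$ with rational vertices.

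Thus $\Gamma$ is a countable union of compact sets of the form
$$B=\{p\in M:N(p)\cap\Pi\ne\emptyset\}.$$
It suffices to prove $\dim B\le r$.

Let $\mathcal U$ be a finite open cover of $B$. For $w\in\Pi$, the compact totally disconnected set $B\cap\operatorname{Sol}(w)$ is covered by finitely many pairwise disjoint open subsets of $B$, each inside a member of $\mathcal U$. By (3.1), the same family covers $B\cap\operatorname{Sol}(w')$ for $w'\in\Pi$ near $w$.

Since $\dim\Pi=r$, we obtain a finite open cover $(O_j)$ of $\Pi$, covering each point at most $r+1$ times, and such disjoint families $\mathcal V_j$, for which
$$O=\bigcup_j\bigcup_{V\in\mathcal V_j}V\times O_j$$
contains the graph of $p\mapsto N(p)\cap\Pi$ over $B$. Lemma 2.3 gives a continuous $s:B\to\Pi$ with graph in $O$. The open sets $V\cap s^{-1}(O_j)$, $V\in\mathcal V_j$, cover $B$, refine $\mathcal U$, and cover each point at most $r+1$ times. □

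**Corollary 3.2** *Assume (i)–(v), and let $Y_1,Y_2$ be finite-dimensional.*

*1) If every $\operatorname{Sol}(w)$ is a singleton, then $\Gamma$ is the set of all proper solutions and*
$$\dim\Gamma=\max_{p\in\Gamma}\operatorname{codim}N(p).$$

*2) Suppose every $\operatorname{Sol}(w)$ is totally disconnected and $\operatorname{codim}N(p)=r\ge1$ at every proper solution. Then each nonempty relatively open subset of $\Gamma$ has dimension exactly $r$, and no subset of dimension at most $r-2$ disconnects $\Gamma$.*

**Proof.** The upper bounds follow from (d). In 1), every proper solution $p$ is the only point of some $\operatorname{Sol}(w)$. So $p\in\Gamma$ by (a), and $\dim\Gamma\ge\tau(p,w)\ge\rho(p)$ by (b). In 2), apply (c), noting that the complement of a nonempty open set is not dense. □

**Remark 3.3** *The constants in (c) are optimal.* Let $K\subset\mathbb R^{r_1}$ and $D\subset\mathbb R^{r_2}$ be full-dimensional simplices with vertices $b_j$ and $c_j$, where $r_i\ge1$. Take $S\equiv P\equiv D$, $T\equiv K$, a constant singleton $Q$, the nonnegative orthants as cones, and
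$$F_1(y,v,x)=(|v-b_j|^2)_j,\qquad F_2(u,x,t)=(|t-c_j|^2)_j.$$
Each scalarized problem has one solution, a pair of weighted barycenters. Hence $\Gamma=\operatorname{int}\Omega$ and $\rho\equiv r=r_1+r_2$. The set $\Gamma$ has dimension $r$, and a hyperplane section of dimension $r-1$ disconnects it.

**Remark 3.4** *The set of all proper solutions need not satisfy (a) or (c).* Let $D$ be a point, $T\equiv K$ the closed unit disc, $Y_2=\mathbb R$, $F_2=0$, and
$$F_1(y,v,x)=(v_1+|y|^2v_2,\ -v_1+|y|^2v_2),\qquad C_1=\mathbb R^2_+.$$
The only proper solution inside the disc is $y=0$. It is isolated, although $\rho=1$ there. The other proper solutions lie on the boundary circle.

We now compare Theorem 3.1 with [1, Theorem 3.1]. Conditions (i)–(iii) are assumed there. The cone continuity assumptions of [1] imply (iv). The first implication in (v) follows from either of its convexity assumptions on $F_1$.

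For $F_2$, it is assumed in [1] that, for each *fixed* $u$ and each convex combination $x=\sum_j\lambda_jt_j$,
$$\sum_j\lambda_j\Delta_2(u,x,t_j)\in C_2\tag{3.3}$$
or, in the quasi-convex-like alternative,
$$\Delta_2(u,x,t_j)\in C_2\ \text{ for some }j.\tag{3.4}$$
The proof in [1] then applies these conditions with different points $u_j$. The conclusion can fail: for $D=K=[-1,1]$, $S\equiv P\equiv D$, $Q\equiv K$, $C_2=\mathbb R_+$ and $F_2(u,x,t)=ut$, there is no solution. The following proposition settles the matter.

**Proposition 3.5** *Let $D,K$ be nonempty compact convex sets. Let $Q$ have nonempty compact values, with each $Q(\cdot,t)$ lower semicontinuous.*

*1) If $\bigcup_{t\ne x}Q(x,t)$ has at most one point for every $x$, then the hypotheses of [1, Theorem 3.1] imply (i)–(v).*

*2) Otherwise there are data with this $Q$ that satisfy the hypotheses of [1, Theorem 3.1] and for which the problem has no solution.*

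**Proof.** 1) Only the second implication in (v) remains to be checked. If some $t_j=x$, then $\Delta_2(u_j,x,t_j)=0$. Otherwise all the $u_j$ coincide, and (3.3) or (3.4) applies.

2) There are $x_0$, points $t_1,t_2\ne x_0$, and distinct points $u_k\in Q(x_0,t_k)$. We may assume that
$$[x_0,t_1]\cap[x_0,t_2]=\{x_0\}.$$
Indeed, suppose $t_1,t_2$ lie on one ray from $x_0$. By lower semicontinuity, there is $x'\in(x_0,t_1)\cap(x_0,t_2)$ for which $Q(x',t_1)$ and $Q(x',t_2)$ contain distinct points. Any point of $Q(x',x_0)$ differs from one of these, say the one in $Q(x',t_k)$. Replace $(x_0,t_1,t_2)$ by $(x',t_k,x_0)$.

Choose disjoint open neighborhoods $V_k$ of $u_k$. Choose an open neighborhood $U$ of $x_0$ such that $t_k\notin\overline U$ and $Q(x,t_k)\cap V_k\ne\emptyset$ for $x\in\overline U$, $k=1,2$. The compact sets $J_k=[x_0,t_k]\setminus U$ are disjoint.

Take $Y_i=\mathbb R$, $C_i=\mathbb R_+$, $S\equiv P\equiv D$, $T\equiv K$, $F_1=0$, and
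$$F_2(u,x,t)=\begin{cases}-1,& t=x_0,\ x\notin\overline U,\\ -1,& t=t_k,\ u\in V_k,\ x\notin J_k\quad(k=1,2),\\ 0,&\text{otherwise}.\end{cases}$$
Each $F_2(\cdot,\cdot,t)$ is upper semicontinuous and $F_2(u,x,x)=0$, so the continuity assumptions of [1] hold.

For fixed $(u,x)$, the set $I=\{t:F_2(u,x,t)=-1\}$ does not contain $x$ and lies in $\{x_0,t_k\}$ for a single $k$. If it contains both points, then $x$ lies outside $\overline U\cup J_k\supset[x_0,t_k]$. Thus $x\notin\operatorname{co}I$, which is (3.4).

If $x\notin\overline U$, then $t=x_0$ gives $-1\in G_2(x,y)$. If $x\in\overline U$, choose $k$ with $x\notin J_k$. Then $t=t_k$, with $u\in Q(x,t_k)\cap V_k$, does the same. So there is no solution. □

Condition (v) also allows multivalued $Q$. For example, let $K=D\subset\mathbb R^n$, $Q(x,t)=[x,t]$ and $C_2=\mathbb R^m_+$. Let $F_2$ have components $\varphi_l(u)\cdot(t-x)$, with $\varphi_l$ monotone. The second implication in (v) follows by averaging the inequalities $\varphi_l(u_j)\cdot(t_j-x)\ge\varphi_l(x)\cdot(t_j-x)$.

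## 4 Applications

### 4.1 Systems of two Pareto quasi-optimization problems

Here $P$ and $Q$ are absent, and $G_2$ is replaced by
$$G_2(p)=\{F_2(y,x,t)-F_2(y,x,x):t\in S(p)\}.$$
The solutions are the Pareto equilibria of a constrained two-person game with vector costs. Their existence is the subject of [1, Theorem 4.1] (see also [14] for the unconstrained case).

**Theorem 4.1** *Let $D,K$ be nonempty compact convex sets, and let $S,T$ be upper and lower semicontinuous with nonempty closed convex values. Suppose that, for every $\xi\in\Lambda^+$, the functions $\langle\xi_i,F_i\rangle$ are continuous, and that $\langle\xi_1,F_1(y,\cdot,x)\rangle$ and $\langle\xi_2,F_2(y,x,\cdot)\rangle$ are quasiconvex for all $(x,y)$. Then the system has a set $\Gamma$ of proper solutions with properties (a)–(d).*

**Proof.** The set $A$ is closed, and Step 1 treats $G_2$ as it treats $G_1$. In Step 2, use $U=\Omega\setminus A$ and $\Psi=S\times T$ for type 0. For type 2, use $\Psi(p)=(S(p)\cap V)\times\{y\}$, chosen symmetrically to type 1. Quasiconvexity gives the same contradictions as (v). Steps 3–7 then apply without change. □

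**Corollary 4.2** *In Theorem 4.1, let all the spaces be finite-dimensional and let $r\ge1$. Say that $p=(x,y)$ has rank at least $r$ if $x\in\operatorname{int}S(p)$, $y\in\operatorname{int}T(p)$, and the derivatives of $F_1(y,\cdot,x)$ at $y$ and of $F_2(y,x,\cdot)$ at $x$ exist and have ranks with sum at least $r$.*

*If, for one $w\in\Lambda^+$, every point of $\operatorname{Sol}(w)$ has rank at least $r$, then $\dim\Gamma\ge r$. If every proper solution has rank at least $r$, then each nonempty relatively open subset of $\Gamma$ has dimension at least $r$, and no subset of dimension at most $r-2$ disconnects $\Gamma$.*

**Proof.** At such a point, Fermat's rule shows that $N(p)$ annihilates the product of the ranges of the two derivatives. Hence $\tau\ge\rho\ge r$ there. Apply (b) and (c). □

No second derivatives are needed, and the dependence on the other player's strategy need only be continuous.

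### 4.2 Mixed Pareto quasi-equilibrium problems

Find $(\bar x,\bar y)\in A$ such that
$$F_1(\bar y,v,\bar x)\notin-C_1\setminus\{0\}\quad\text{for all }v\in T(\bar x,\bar y),$$
$$F_2(u,\bar x,t)\notin-C_2\setminus\{0\}\quad\text{for all }t\in P(\bar x),\ u\in Q(\bar x,t).$$

**Theorem 4.3** *Put $\Delta_1(p,v)=F_1(y,v,x)$ and $\Delta_2=F_2$, and define $G_i$ and $N$ from these mappings. If (i)–(v) hold, then this problem has a set $\Gamma$ of proper solutions with properties (a)–(d).*

**Proof.** The proof of Theorem 3.1 uses only conditions (iv) and (v) on the $\Delta_i$, and never their form as differences. □
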